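# Sensitivity analysis for causally interpretable meta-analysis: sharp bounds from several trials and the cost of analyzing arms separately

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bounds on a treatment effect transported from $m$ randomized trials of the same $K$ treatments. We assume that an unmeasured variable accounts for all differences in conditional outcome distributions between populations, and that its density in each trial is within a factor $\Lambda$ of its density in the target population. With one trial, bounding each arm separately is known to give sharp bounds. We show that this fails with two trials, for which we derive the sharp bounds in closed form. We then ask how far $\Lambda$ must be enlarged, in the worst case, before every effect allowed by the arm-by-arm analysis becomes possible. When the number of trials is unrestricted, the answer is exactly $\Lambda^2$ for two arms, and the root of an explicit binomial equation for $K$ arms. For every $m$, $K$ and $\Lambda$, we determine its logarithm up to universal constant factors. In one example, three trials have identical arm means and the arm-by-arm analysis allows their effect to be reversed, yet the target effect is point identified. The results concern population distributions, bounded outcomes and finitely many covariate strata.

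## Introduction

Dahabreh and colleagues [1] showed how to transport an average treatment effect from a collection of trials to a target population when the measured covariates account for all effect modification across populations. For use when that condition is doubtful, they described a sensitivity analysis based on one bias function per trial. They observed that the bias functions of different trials must fit together, and left open how to choose them.

One way to choose them is to limit how much the populations can differ in what was not measured. The marginal sensitivity model [2] and its versions for transportability [3, 4] do so with a single number $\Lambda$. With one study, the resulting analysis is simple. One finds the largest possible mean under treatment and the smallest possible mean under control, and subtracts. Nothing is lost, because a single unmeasured variable can produce both extremes [5].

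As an example of what changes with several studies, suppose that two trials have very different outcomes among controls and the same outcomes among the treated. The controls show that the trial populations differ greatly in some unmeasured respect. The treated arms show that this difference has no net bearing on the outcome under treatment. Part of the selection allowed by $\Lambda$ has therefore been spent, and less remains to move the treated mean in the target population. An analysis of the treated arms alone cannot detect this.

In this paper, we determine how much information of this kind a collection of trials can hold. We characterize the admissible bias functions and obtain them explicitly for two trials. Our main results give the largest possible improvement over an arm-by-arm analysis, through general constructions of the unmeasured variable and matching examples. Formal statements and proofs are in the eAppendices.

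## Causal quantities of interest

Let $S\in\{1,\dots,m\}$ index the trials, with $S=0$ for the target population. Each trial randomizes treatments $Z\in\{1,\dots,K\}$, where $K\ge2$. The potential outcomes $Y^z$ are bounded, and the baseline covariates $X$ take finitely many values. We observe $(X,Z,Y)$ in the trials and only $X$ in the target population, and we treat these distributions as known.

The conditions below apply separately to each covariate stratum. Bounds on $\mathrm E[Y^1-Y^2\mid S=0]$ are therefore averages of stratum-specific bounds over the target distribution of $X$. We fix a stratum $x$ of the target population, drop it from the notation, and write
$$\tau_s=\mathrm E[Y^1-Y^2\mid X=x,S=s].$$
The bias functions of [1] are $u(s;x)=\tau_0-\tau_s$. The set of possible values of $\tau_0$ thus gives all admissible choices for them jointly.

We write $P_s^z$ for the law of $Y^z$ in trial $s$ and $Q^z$ for its law in the target population. Throughout, $\Lambda>1$ and
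$$\alpha=\frac1{\Lambda+1},\qquad \theta=1-2\alpha=\frac{\Lambda-1}{\Lambda+1},\qquad \Delta=\Lambda-\frac1\Lambda,\qquad \varepsilon=\log\Lambda .$$

## Partial identification when pooling the trials

### Identifiability conditions

*S1. Validity of the trials:* Potential outcomes are consistent, and $Y^z$ is independent of $Z$ given $X$ within each trial. Every treatment and every target stratum occur together with positive probability in every trial. Hence each $P_s^z$ is identified.

*S2. Exchangeability given an unmeasured variable:* There is a baseline variable $U$, of any dimension, such that for each $z$ the law of $Y^z$ given $(X,U,S)$ does not depend on $S$.

*S3. Bounded selection:* Given $X=x$, the law of $U$ in trial $s$ has a density $R_s$ with respect to its law in the target population, and $1/\Lambda\le R_s\le\Lambda$.

Condition *S2* concerns one treatment at a time and makes no assumption about the joint law of the potential outcomes. It is a condition on distributions, whereas the exchangeability condition in [1] is a condition on mean differences.

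We compare three sets of values for $\tau_0$.

- The *sharp set* $\mathcal I(\Lambda)$ contains the values compatible with *S1* through *S3* and all the observed laws. It is empty if the data refute the conditions.
- The *arm-by-arm set* $\mathcal A(\Lambda)$ pools the trials within each arm. It contains the values obtained from laws $Q^1,\dots,Q^K$ that satisfy
$$1/\Lambda\le r_s^z\le\Lambda\quad\text{for all }s,z,\qquad\text{where } r_s^z=dP_s^z/dQ^z. \tag{1}$$
- The *one-trial-at-a-time set* $\mathcal O(\Lambda)$ is the intersection of the $m$ sharp sets obtained from single trials.

These sets are nested, $\mathcal I(\Lambda)\subseteq\mathcal A(\Lambda)\subseteq\mathcal O(\Lambda)$, and they coincide when $m=1$. Proposition 1 characterizes $\mathcal I(\Lambda)$ by linear constraints involving $2^m$ latent types.

### Observed data implications

The conditions restrict the arms jointly. Suppose that $Y\in[0,1]$, and let $\sigma_s$ be the sum of the means of arms 1 and 2 in trial $s$. Then
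$$\big(\max_s\tau_s-\min_s\tau_s\big)+\big(\max_s\sigma_s-\min_s\sigma_s\big)\le\Lambda-1/\Lambda, \tag{2}$$
where $s$ ranges over the trials. Heterogeneity of treatment effects and heterogeneity of prognosis draw on the same allowance. Inequality (2) is an analog of the Clauser–Horne–Shimony–Holt inequality [6].

For instance, consider four trials of a binary outcome whose pairs of arm-specific risks are $(0.4,0.4)$, $(0.4,0.6)$, $(0.6,0.4)$ and $(0.6,0.6)$. Each arm satisfies (1) with $\Lambda=1.25$ and target risk $0.5$. Inequality (2) requires $\Lambda>1.47$.

### Sharp bounds from two trials

Let $m=2$, and let $p_s^z$ be densities with respect to a common measure. Define
$$t_z=\tfrac12\int|p_1^z-p_2^z|,\qquad t=\max_z t_z,\qquad d_z=\frac{|p_1^z-p_2^z|}{\Delta},\qquad \rho_z=\min(p_1^z,p_2^z)-\frac{d_z}\Lambda .$$
Here $t_z$ is the total variation distance between the trials in arm $z$. The sharp set is nonempty exactly when
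$$t\le1-1/\Lambda\quad\text{and}\quad\rho_z\ge0\text{ almost everywhere for every }z. \tag{3}$$

Under (3), let $M_z=\int\rho_z$, and let $y_z$ be the nondecreasing quantile function, on $(0,M_z)$, of the measure with density $\rho_z$. Put
$$W_z(v;t)=\begin{cases}1/\Lambda,& v<\Lambda(\alpha-t/\Delta),\\ \Lambda,& v>M_z-(1-\alpha-t/\Delta)/\Lambda,\\ 2/(\Lambda+1/\Lambda),&\text{otherwise,}\end{cases}$$
and
$$\overline\mu_z(t)=\int y\,d_z+\int_0^{M_z}y_z(v)\,W_z(v;t)\,dv .$$
Define $\underline\mu_z(t)$ in the same way, with $y_z(M_z-v)$ in place of $y_z(v)$. Then
$$\mathcal I(\Lambda)=\big[\,\underline\mu_1(t)-\overline\mu_2(t),\ \overline\mu_1(t)-\underline\mu_2(t)\,\big]. \tag{4}$$

The arm-by-arm set is given by the same formula with $t_z$ in place of $t$ in arm $z$. So the most heterogeneous arm tightens the bounds for the others. For outcome laws without atoms, the arm-by-arm bounds are sharp if and only if $t_1=t_2=t$.

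To illustrate, let $\Lambda=2$ and let the treated outcome be uniform on $[0,1]$ in both trials. Suppose that the control arms satisfy (3) and are at distance $t$. The target mean under treatment then ranges over $\frac12\pm(\frac16-\frac{t^2}3)$. Data on the controls can halve this interval.

There is one useful case in which nothing is lost, for any number of trials. If the outcome is binary and every conditional risk difference is the same in all trials, then $\mathcal I(\Lambda)=\mathcal A(\Lambda)$. Equality of these differences is the observed data implication that [1] proposed to examine.

## How far the arm-by-arm analysis can be improved

We measure the gap on the scale of the sensitivity parameter. Define
$$\Gamma(m,K,\Lambda)=\inf\big\{L\ge1:\ \mathcal A(\Lambda)\subseteq\mathcal I(L)\text{ for every collection of }m\text{ trials with }K\text{ arms}\big\}.$$
An arm-by-arm analysis at level $\Lambda$ can admit scenarios that require selection nearly as strong as $\Gamma$. It never admits one that requires more.

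### Trials with identical arm means

Let $2\le m\le\Lambda+1$ and $1\le L<1+m(\Lambda-1)$. We construct $m$ two-arm trials with identical arm means and common effect $\theta/2$ such that
$$\theta/2\in\mathcal I(\Lambda),\qquad-\theta/2\in\mathcal A(\Lambda),\qquad-\theta/2\notin\mathcal I(L). \tag{5}$$
When $m=\Lambda+1$, we have $\mathcal I(\Lambda)=\{\theta/2\}$.

For example, with $\Lambda=2$ there are three trials, each with effect $1/6$. The one-trial-at-a-time and arm-by-arm analyses both allow a target effect of $-1/6$, but the only possible value is $1/6$.

Together with a general upper bound, the construction gives, for every $K\ge2$,
$$1+m(\Lambda-1)\le\Gamma(m,K,\Lambda)\le m\Lambda\qquad\text{when }m\le\Lambda+1. \tag{6}$$
In particular, the value for two trials always lies between $2\Lambda-1$ and $2\Lambda$.

### The exact value for an unrestricted number of trials

Let $C$ have the binomial$(K,\alpha)$ distribution, with quantile function $F_C^{-1}$. Let $T(p)=p^{-1}\int_{1-p}^1F_C^{-1}(v)\,dv$ be the mean of its upper tail of probability $p$. Define $L_K(\Lambda)$ as the unique root $L>1$ of
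$$\Big(1-\frac1L\Big)\Big\{T\Big(\frac1{L+1}\Big)-K\alpha\Big\}=K\theta. \tag{7}$$
Our first main result is
$$\sup_m\Gamma(m,K,\Lambda)=L_K(\Lambda),\qquad\text{with}\qquad L_2(\Lambda)=\Lambda^2. \tag{8}$$

For two-arm trials, the value of $\Lambda$ at which an arm-by-arm analysis first admits a given effect is therefore at least the square root of the correct value. This relation cannot be improved.

With more arms the gap grows. We have $L_K(\Lambda)\ge\Lambda^{K\theta}$, so $L_K$ is exponential in $K$ for fixed $\Lambda$. As $\Lambda\downarrow1$, the ratio $\log L_K/\log\Lambda$ tends to a limit that is asymptotic to $\sqrt{\pi K/2}$ for large $K$.

### Any number of trials and arms

Our second main result describes how the number of trials limits this growth. There are universal constants $0<c_1<c_2$ such that, for all $m\ge1$, $K\ge2$ and $\Lambda=e^\varepsilon>1$,
$$c_1\Phi\le\log\Gamma(m,K,\Lambda)\le c_2\Phi, \tag{9}$$
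where
$$\Phi=\min\Big\{\varepsilon\sqrt K+K\min(\varepsilon,\varepsilon^2),\ \ \varepsilon+\log\big(1+\varepsilon\sqrt m\big)\Big\}.$$

When $\varepsilon\sqrt{\min(m,K)}\le1$, the logarithm of the selection strength can be understated by a factor of order $\sqrt{\min(m,K)}$, and by no more. Beyond that range, trials and arms play different roles. For fixed $\Lambda$, $\Gamma$ can grow exponentially in the number of arms but at most linearly in the number of trials.

## Discussion

We have shown that the arms of a collection of trials carry information about each other in a sensitivity analysis, and we have measured the largest amount they can carry.

The closest work in causal inference is that of Nie, Imbens and Wager [3] and Asiaee and colleagues [4], who bound effects transported from a single trial under bounded density ratios. Dorn and Guo [5] proved that arm-specific bounds combine sharply in the marginal sensitivity model for an observational study. The tail-mean form of those bounds, which we use in (7), appears in [7]. Other recent sensitivity analyses for external validity include [8, 9]. We are not aware of earlier sharp bounds for several trials under these conditions, or of an earlier evaluation of $\Gamma$.

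The mathematical obstruction is familiar elsewhere. Each arm is an experiment about $S$, and $U$ must be at least as informative as every arm in Blackwell's sense [10]. With three or more populations, a least informative such experiment need not exist [11]. Related questions arise for incompatible measurements in generalized probabilistic theories, where dilations of measures and square-root factors also occur [12, 13].

Several of our tools come from information theory and privacy. The reduction to two-valued likelihood ratios underlies the optimal composition theorem for differential privacy [14], and the expression $\varepsilon\sqrt K+K\varepsilon^2$ resembles advanced composition [15]. Those results use independent randomization and allow an exceptional event. Here the dependence between arms is optimized and the density ratio must be bounded everywhere. Our lower bounds use ideas from random access codes [16], and one upper bound adapts the half-space sampling of [17].

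The results have limitations. The examples are worst cases, and we do not claim that gaps of this size are typical. The sharp set can be very narrow when $\Lambda$ is close to being refuted, so it should be reported over a range of values; see [18] for the same issue with instrumental variables. Formulas (4) and (8) use the distributional condition *S2*, although some lower bounds persist under exchangeability of mean differences (see the final remark of eAppendix C). Finally, we have not addressed estimation or sampling uncertainty.

## eAppendix A. The sharp set

**Proposition 1.** *Under S1, the following are equivalent for laws $Q^1,\dots,Q^K$.*

*(i) They are the target laws in a model that satisfies S2 and S3 and reproduces every $P_s^z$.*

*(ii) There are a law $\nu$, functions $R_s$ with values in $[1/\Lambda,\Lambda]$, and for each $z$ a coupling of $U\sim\nu$ with $Y\sim Q^z$, such that $P_s^z(B)=\mathrm E[R_s(U)I(Y\in B)]$ for all $s$ and $B$. Equivalently, $r_s^z(Y)=\mathrm E[R_s(U)\mid Y]$.*

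*(iii) There are nonnegative measures $q_\omega^z$, indexed by $\omega\in\{1/\Lambda,\Lambda\}^m$, whose total masses do not depend on $z$, such that $\sum_\omega q_\omega^z=Q^z$ and $\sum_\omega\omega_sq_\omega^z=P_s^z$.*

*Proof:* For (i)$\Rightarrow$(ii), use the target law of $(U,Y^z)$.

For (ii)$\Rightarrow$(iii), draw $\omega$ given $(U,Y)$ with independent coordinates of means $R_s(U)$. Let $q_\omega^z(B)$ be the probability of drawing $\omega$ and having $Y\in B$. The law of $\omega$ depends only on $\nu$ and the $R_s$.

For (iii)$\Rightarrow$(i), let $\nu(\omega)$ be the common mass. Give $U=\omega$ probability $\nu(\omega)$ in the target population and $\omega_s\nu(\omega)$ in trial $s$. Given $U=\omega$, draw the $Y^z$ independently from $q_\omega^z/\nu(\omega)$ in every population, and randomize treatment. ∎

**Remark.** Statement (ii) implies (1), so $\mathcal I(\Lambda)\subseteq\mathcal A(\Lambda)$. For a single arm, (1) implies (ii) with $U=Y$. Thus (1) is equivalent to (iii) without the requirement of common masses. In any solution, the types with $\omega_s=\Lambda$ have total mass $\alpha$, because $\Lambda\alpha+(1-\alpha)/\Lambda=1$. For $m=1$ this determines the masses, so $\mathcal I=\mathcal A$. It follows that $\mathcal A(\Lambda)\subseteq\mathcal O(\Lambda)$ for every $m$.

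**Remark.** To obtain (2), put $\mu_z=\mathrm E[Y^z\mid U]\in[0,1]$. Taking expectations in the target population, for any trials $a,b,c,d$,
$$(\tau_a-\tau_b)+(\sigma_c-\sigma_d)=\mathrm E\big[(R_a-R_b)(\mu_1-\mu_2)+(R_c-R_d)(\mu_1+\mu_2-1)\big].$$
The differences of density ratios are at most $\Delta$ in absolute value, and $|\mu_1-\mu_2|+|\mu_1+\mu_2-1|\le1$.

**Proposition 2.** *Let $m=2$. The set $\mathcal I(\Lambda)$ is nonempty if and only if (3) holds. In that case it is given by (4), and $\mathcal A(\Lambda)$ is given by (4) with $t_z$ in place of $t$ in arm $z$. If in addition the outcome laws have no atoms, the two sets are equal if and only if $t_1=t_2=t$.*

*Proof:* In Proposition 1(iii), the types $(\Lambda,\Lambda)$, $(\Lambda,1/\Lambda)$, $(1/\Lambda,\Lambda)$ and $(1/\Lambda,1/\Lambda)$ have masses
$$\alpha-w,\qquad w,\qquad w,\qquad 1-\alpha-w$$
for some $w\in[0,\alpha]$. The arms are linked only through $w$.

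Fix an arm, and let $a,b,c,e$ be the densities of its four measures. They must satisfy
$$p_1^z=\Lambda(a+b)+(c+e)/\Lambda,\qquad p_2^z=\Lambda(a+c)+(b+e)/\Lambda .$$
With $g=\min(b,c)$, these equations are equivalent to
$$b=g+\frac{(p_1^z-p_2^z)_+}{\Delta},\qquad c=g+\frac{(p_2^z-p_1^z)_+}{\Delta},\qquad\rho_z=\Lambda a+(\Lambda+1/\Lambda)g+e/\Lambda .$$
Solutions therefore correspond to splittings of $\rho_z$ into three nonnegative parts with masses
$$\Lambda(\alpha-w),\qquad(\Lambda+1/\Lambda)(w-t_z/\Delta),\qquad(1-\alpha-w)/\Lambda. \tag{A.1}$$
These masses sum to $1-t_z(\Lambda^2+1)/(\Lambda^2-1)=M_z$. So a splitting exists exactly when $\rho_z\ge0$ and $t_z/\Delta\le w\le\alpha$. Since $\alpha\Delta=1-1/\Lambda$, a common $w$ exists exactly under (3).

The target density is $d_z+a+2g+e$. This is $d_z$ plus the three parts weighted by $1/\Lambda<\kappa<\Lambda$, where $\kappa=2/(\Lambda+1/\Lambda)$. Its mean is largest when the first part takes the lowest outcomes and the third takes the highest. It is smallest in the reverse order. By convexity, the attainable means for a given $w$ form the interval $[\underline\mu_z(\Delta w),\overline\mu_z(\Delta w)]$.

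Let $v_1\le v_2$ be the two cut points determined by (A.1). The upper endpoint is absolutely continuous in $w$, and almost everywhere its derivative is
$$(\kappa\Lambda-1)\,y_z(v_1)-(1-\kappa/\Lambda)\,y_z(v_2)=\frac{\Lambda^2-1}{\Lambda^2+1}\{y_z(v_1)-y_z(v_2)\}\le0 .$$
Likewise, the lower endpoint is nondecreasing in $w$. Every arm's interval is thus largest at the smallest admissible $w$. That value is $t/\Delta$ when $w$ is shared, and $t_z/\Delta$ when each arm has its own. This proves both formulas.

Without atoms, $y_z$ is strictly increasing, and $v_1<v_2$ whenever $w>t_z/\Delta$. The interval for arm $z$ then shrinks strictly if $t>t_z$, which proves the last claim. ∎

**Remark.** Suppose that the outcome is binary, $m$ is arbitrary, and all risk differences agree across trials. The risks then have the form $c_z+a_s$. Each trial is a mixture of the trials with the smallest and largest $a_s$, with the same mixing weight in every arm. Conditions (1) and (ii) are preserved under such mixtures, so only those two trials matter. For them all $t_z$ are equal, and the preceding proof gives $\mathcal I(\Lambda)=\mathcal A(\Lambda)$.

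## eAppendix B. The example and the exact value

In the lower bounds we may add copies of trials, and arms with a constant outcome, without changing the argument.

**Proposition 3.** *Let $2\le m\le\Lambda+1$ and $1\le L<1+m(\Lambda-1)$. There are $m$ two-arm trials with identical arm means and effect $\theta/2$ that satisfy (5). If $m=\Lambda+1$, then $\mathcal I(\Lambda)=\{\theta/2\}$.*

*Proof:* In every trial, let $Y^1$ be Bernoulli$(1-\alpha)$. Let $Y^2=\frac12\pm\gamma J/m$, with an independent fair sign and a small $\gamma>0$ to be chosen. In trial $s$, the label $J\in\{1,\dots,m\}$ takes each value other than $s$ with probability $1/(m\Lambda)$. The arm means are $1-\alpha$ and $\frac12$.

Let $J$ be uniform under $Q^2$, again with a fair sign. The ratios $r_s^2$ take the values $1/\Lambda$ and $m-(m-1)/\Lambda$. The latter is at most $\Lambda$ because $m\le\Lambda+1$. Taking $U=J$, independent of $Y^1$, shows that $\theta/2\in\mathcal I(\Lambda)$. Taking $Q^1$ to be Bernoulli$(\alpha)$ satisfies (1), so $-\theta/2\in\mathcal A(\Lambda)$.

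Now take any model at level $L$, with target treated risk $q$. Draw $Y^1$ and $Y^2$ independently given $U$ in the target population. For each $s$,
$$1-\alpha-\frac{m-1}{m\Lambda}=\mathrm E\big[R_s\{Y^1+I(J=s)-1\}\big]\le\mathrm E\Big[LY^1I(J=s)-\frac{(1-Y^1)I(J\ne s)}L\Big].$$
Summing over $s$ gives
$$m(1-\alpha)-\frac{m-1}\Lambda\le Lq-\frac{(m-1)(1-q)}L. \tag{B.1}$$
This inequality fails at $q=\alpha$. Indeed, $L<1+m(\Lambda-1)\le\Lambda^2$, so $(\Lambda+1)$ times the right side is
$$L-\frac{(m-1)\Lambda}L<1+m(\Lambda-1)-\frac{m-1}\Lambda=m\Lambda-\frac{(m-1)(\Lambda+1)}\Lambda,$$
and the last expression is $(\Lambda+1)$ times the left side.

The right side of (B.1) is continuous and increasing in $q$. Hence $q\ge\alpha+c$ for some $c>0$ that does not depend on $\gamma$. Choosing $\gamma<c$ gives $\tau_0\ge\alpha+c-\frac12-\gamma>-\theta/2$.

Finally, let $m=\Lambda+1$ and take any model at level $\Lambda$. The inequalities $Q^2\ge P_s^2/\Lambda$ force $Q^2$ to be uniform on the $2m$ outcome values. Then $r_s^2$ equals $\Lambda$ when $J=s$ and $1/\Lambda$ otherwise. These are the extreme values of $R_s$, so $\mathrm E[R_s\mid Y^2]=r_s^2(Y^2)$ forces $R_s=r_s^2(Y^2)$ almost surely. Therefore $m^{-1}\sum_sR_s=1$. Each target law is the average of the trial laws, and $\tau_0=\theta/2$. ∎

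**Remark.** Using the same treated arm and a constant control outcome shows that $\Gamma(m,K,\Lambda)\ge\Lambda$ for all $m$ and $K$.

We next record a form of the Neyman–Pearson lemma. Let $C$ be binomial$(K,\alpha)$, and let $W\in[1/L,L]$ be any random variable with mean 1 on the same probability space. Then
$$\mathrm E[WC]-K\alpha\le\Big(1-\frac1L\Big)\Big\{T\Big(\frac1{L+1}\Big)-K\alpha\Big\}, \tag{B.2}$$
with equality for some $W$ that is a function of $C$. To see this for $L>1$, write $W=1/L+(L-1/L)\varphi$, where $0\le\varphi\le1$ and $\mathrm E\varphi=1/(L+1)$. The expectation $\mathrm E[\varphi C]$ is largest when $\varphi$ selects the upper tail.

The right side of (B.2) is jointly continuous in $(\alpha,L)$. As $L$ runs from 1 to infinity, it increases strictly from 0 to $K(1-\alpha)>K\theta$. So $L_K(\Lambda)$ is well defined and continuous in $\Lambda$.

**Proposition 4.** *Equation (8) holds for all $K\ge2$ and $\Lambda>1$. For rational $\Lambda$, there is a finite collection of trials, with all arm means equal to zero, for which $\mathcal A(\Lambda)\ne\emptyset$ and $\mathcal I(L)=\emptyset$ for every $L<L_K(\Lambda)$.*

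*Proof:* *Upper bound.* Let $\xi_1,\dots,\xi_K$ be independent Bernoulli$(\alpha)$ variables with sum $C$. By (7) and the equality case of (B.2), there is a symmetric function $h(\xi)\in[1/L_K,L_K]$ with $\mathrm Eh=1$ and $\mathrm E[hC]=K(1-\alpha)$. By symmetry, $\mathrm E[h\xi_z]=1-\alpha$. Hence
$$\mathrm E[h\mid\xi_z=1]=\Lambda,\qquad\mathrm E[h\mid\xi_z=0]=1/\Lambda. \tag{B.3}$$

Take any laws satisfying (1), and let $U=(Y^1,\dots,Y^K)$ have law $Q^1\otimes\dots\otimes Q^K$. For a given trial $s$, generate the $\xi_z$ independently given $U$, with
$$\Pr[\xi_z=1\mid U]=\{r_s^z(Y^z)-1/\Lambda\}/\Delta .$$
The pairs $(Y^z,\xi_z)$ are independent, and each $\xi_z$ is Bernoulli$(\alpha)$. Define $R_s(U)=\mathrm E[h(\xi)\mid U]$, which lies in $[1/L_K,L_K]$. By (B.3),
$$\mathrm E[R_s(U)\mid Y^z]=\mathrm E[1/\Lambda+\Delta\xi_z\mid Y^z]=r_s^z(Y^z).$$
Proposition 1(ii) holds at level $L_K$, so $\mathcal A(\Lambda)\subseteq\mathcal I(L_K)$.

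*Lower bound.* Suppose that $\alpha=a/b$ for positive integers $a$ and $b$. Let $B_1,\dots,B_b$ be the cyclic intervals of length $a$ in $\{1,\dots,b\}$. Take one trial for each $s=(i_1,\dots,i_K)\in\{1,\dots,b\}^K$.

In arm $z$ of trial $s$, the outcome is $\pm J$ with a fair sign. Each value of $J$ in $B_{i_z}$ has probability $\Lambda/b$, and each other value has probability $1/(\Lambda b)$. Thus $J\in B_{i_z}$ with probability $1-\alpha$. Uniform target laws satisfy (1).

Suppose that a model at level $L$ exists. In its target population, draw $U$, and then draw the $Y^z$ independently given $U$. Independently, draw $s$ uniformly at random. Put
$$W=R_s(U),\qquad C=\sum_zI(|Y^z|\in B_{i_z}).$$
Given $U$ and the outcomes, $C$ is binomial$(K,\alpha)$, because every point lies in exactly $a$ of the intervals. Conditioning instead on $s$ gives $\mathrm EW=1$ and $\mathrm E[WC]=K(1-\alpha)$. By (B.2), $L\ge L_K(\Lambda)$.

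For irrational $\Lambda$, approximate from below by rationals. The function $\Gamma$ is nondecreasing in $\Lambda$, and $L_K$ is continuous.

*Two arms.* For $K=2$ and $p=1/(\Lambda^2+1)$, we have $\Pr[C=2]\le p\le\Pr[C\ge1]$, so $T(p)=1+\alpha^2/p$. At $L=\Lambda^2$, the left side of (7) is
$$\frac{\Lambda^2-1}{\Lambda^2}\cdot\frac{2\Lambda^2}{(\Lambda+1)^2}=2\theta .$$
Hence $L_2=\Lambda^2$. ∎

**Proposition 5.** *For a universal constant $c_3$ and all $K\ge1$,*
$$K\theta\varepsilon\le\log L_K(\Lambda)\le c_3\{\varepsilon\sqrt K+K\min(\varepsilon,\varepsilon^2)\}.$$

*Proof:* Let $\pi$ be the product Bernoulli$(\alpha)$ law. The law $h\pi$ has Bernoulli$(1-\alpha)$ marginals. Relative entropy with respect to a product law is at least the sum of the marginal relative entropies. Therefore
$$\log L_K\ge\mathrm E_\pi[h\log h]\ge K\theta\varepsilon .$$

For the upper bound, multiply the functions $h$ for two disjoint groups of coordinates and apply (B.2). This shows that $L_{j+k}\le L_jL_k$. Since $L_1=\Lambda$, we get $\log L_K\le K\varepsilon$, which suffices when $\varepsilon>1/9$.

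Let $\varepsilon\le1/9$. Then $\alpha(1-\alpha)\ge1/6$, so $\operatorname{Var}C\ge K/6$ and $\mathrm E(C-K\alpha)^4\le3(\operatorname{Var}C)^2$. Hölder's inequality, in the form
$$\mathrm E|V|\ge(\mathrm EV^2)^{3/2}/(\mathrm EV^4)^{1/2}, \tag{B.4}$$
gives $\mathrm E|C-K\alpha|\ge\sqrt{K/18}$.

The function $\varphi=\frac12\{1+I(C>K\alpha)-\Pr[C>K\alpha]\}$ lies in $[0,1]$ and has mean $\frac12$. Hence
$$T\Big(\frac1{L_K+1}\Big)-K\alpha\ge T(\tfrac12)-K\alpha\ge2\,\mathrm E[\varphi(C-K\alpha)]=\tfrac12\mathrm E|C-K\alpha|\ge\frac{\sqrt K}9 .$$
Because $\theta\le\varepsilon/2$, equation (7) gives $1-1/L_K\le4.5\,\varepsilon\sqrt K$. If $\varepsilon\sqrt K\le1/9$, it follows that $\log L_K\le9\varepsilon\sqrt K\le1$.

For larger $K$, split the coordinates into at most $324K\varepsilon^2$ groups, each of size at most $1/(81\varepsilon^2)$, and use $L_{j+k}\le L_jL_k$. ∎

**Remark.** For fixed $K$, we have $L_K\le\Lambda^K\to1$ as $\Lambda\downarrow1$. Dividing (7) by $\varepsilon$ then gives $\log L_K/\varepsilon\to K/\mathrm E|2C-K|$, where $C$ is binomial$(K,\frac12)$. This limit is asymptotic to $\sqrt{\pi K/2}$.

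## eAppendix C. Dependence on the number of trials

**Proposition 6.** *Let $\delta=\Lambda-1$. For every $m$ and $K$,*
$$\Gamma(m,K,\Lambda)\le\min\{m\Lambda,\ (1+9\delta\sqrt m)^2\}.$$

*Proof:* Take laws satisfying (1). In each construction below, $\nu$ and the $R_s$ do not depend on the arm. It is therefore enough to verify Proposition 1(ii) for one arm, whose index we drop.

*First bound.* Let $L=m\Lambda$ and $U\in\{0,1,\dots,m\}$. Put $R_s(U)=L$ if $U=s$, and $R_s(U)=1/L$ otherwise. Given $Y\sim Q$, let
$$\Pr[U=s\mid Y]=\frac{r_s(Y)-1/L}{L-1/L},\qquad s=1,\dots,m .$$
These probabilities are nonnegative and sum to at most 1; assign the remainder to $U=0$. Then $\Pr[U=s]=1/(L+1)$ in every arm, and $\mathrm E[R_s(U)\mid Y]=r_s(Y)$.

*Second bound.* If $\delta>1/8$, then $m\Lambda\le72m\delta^2$ and the first bound suffices. Let $\delta\le1/8$ and $p=\min\{1,1/(64\delta^2m)\}$, so that $mp\ge1$.

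Under $\nu$, let $U=(U_1,\dots,U_m)$ have independent coordinates. Each equals $1$ or $-1$ with probability $p/2$ each, and equals 0 otherwise. Write $\Sigma=\sum_sU_s$ and $c=\mathrm E[\operatorname{sign}\Sigma\mid U_1=1]$, with $\operatorname{sign}0=0$. By symmetry, $\mathrm E|\Sigma|=mpc$. Also $\mathrm E\Sigma^2=mp$ and $\mathrm E\Sigma^4\le4(mp)^2$, so (B.4) gives $c\ge1/(2\sqrt{mp})$. Set
$$b=\frac{2\delta}c\le4\delta\sqrt{mp}\le\frac12,\qquad R_s(U)=1-b+\frac{2b}p\,I(U_s=1).$$
For every $v\in\{-1,1\}^m$, symmetry gives
$$\mathrm E_\nu\big[R_s(U)\{1+\operatorname{sign}\langle v,U\rangle\}\big]=1+bc\,v_s=1+2\delta v_s. \tag{C.1}$$

Draw $Y$ and $Y'$ independently from $Q$. Given them, draw $V\in\{-1,1\}^m$ with independent coordinates of means $\{r_s(Y)-r_s(Y')\}/(2\delta)$. This is possible because $\Delta\le2\delta$. Exchanging $Y$ and $Y'$ shows that $V$ and $-V$ have the same law.

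Given $(Y,Y',V)$, draw $U$ with density $1+\operatorname{sign}\langle V,U\rangle$ relative to $\nu$. By the symmetry of $V$, the marginal law of $U$ is $\nu$. By (C.1),
$$\mathrm E[R_s(U)\mid Y]=1+2\delta\,\mathrm E[V_s\mid Y]=r_s(Y).$$

If $p=1$, then $R_s\in[1-b,1+b]$, and level $1+2b\le1+8\delta\sqrt m$ suffices. If $p<1$, then $R_s\in[\frac12,1+1/p]$, and level $1+64\delta^2m$ suffices. ∎

Propositions 3 and 6, together with $\Gamma\ge\Lambda$, give (6).

**Proposition 7.** *The bounds (9) hold for all $m\ge1$, $K\ge2$ and $\Lambda>1$.*

*Proof:* We write $\gtrsim$ for an inequality up to a universal constant factor.

*Upper bound.* Propositions 4 and 5 give the first term of $\Phi$. For the second term, apply Proposition 6. Use $m\Lambda$ when $\varepsilon>1$, and use the other bound with $\delta\le2\varepsilon$ when $\varepsilon\le1$.

*Lower bound when $\varepsilon>1$.* Let $\Lambda_0=\lfloor\Lambda\rfloor\ge2$ and
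$$j=\min\{K,\lfloor\log m/\log(\Lambda_0+1)\rfloor\}.$$
If $j\ge1$, the construction in Proposition 4, at level $\Lambda_0$ and with $j$ arms, uses $(\Lambda_0+1)^j\le m$ trials. Proposition 5 then gives $\log\Gamma\ge(j/3)\log\Lambda_0$. Since also $\log\Gamma\ge\varepsilon$, in all cases
$$\log\Gamma\gtrsim(j+1)\varepsilon\gtrsim\min\{K\varepsilon,\ \varepsilon+\log m\}\gtrsim\Phi .$$

*Lower bound when $\varepsilon\le1$.* The case $m=1$ follows from $\Gamma\ge\Lambda$, so let $m\ge2$. Put $k=\min(m,K)$ and $\eta=1-1/\Lambda\in[\varepsilon/2,\varepsilon]$.

Choose sign vectors $v_s\in\{-1,1\}^K$. Let the outcome in arm $z$ of trial $s$ take values $\pm1$ with mean $\eta v_{sz}$. Uniform target laws satisfy (1), so $\mathcal A(\Lambda)\neq\emptyset$. In any model at level $L$, the vector $\mu(U)=(\mathrm E[Y^z\mid U])_z\in[-1,1]^K$ satisfies
$$\mathrm E[R_s(U)\mu(U)]=\eta v_s. \tag{C.2}$$
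It remains to choose the $v_s$ so that (C.2) forces $\log L\gtrsim\Phi$.

*Case 1: $\eta\sqrt k<8$.* Let $n\ge k/4$ be the largest power of 2 that does not exceed $\min(K,m/2)$. Use $n$ arms and $2n$ trials, whose sign vectors are the rows of an $n\times n$ Hadamard matrix $H$ and their negatives. Subtract (C.2) within each pair of trials, take the inner product with the corresponding row, and sum over rows. This gives
$$2\eta n^2\le(L-1/L)\,\mathrm E\|H\mu(U)\|_1\le(L-1/L)\,n^{3/2}.$$
Hence $\log L\ge\operatorname{arsinh}(\eta\sqrt k/2)\gtrsim\varepsilon\sqrt k$. In this case $\varepsilon\sqrt k<16$, so $\Phi\le17\varepsilon\sqrt k$.

*Case 2: $\eta\sqrt k\ge8$.* From (C.2), $\mathrm ER_s=1$ and $0\le R_s\le L$,
$$\frac{\eta K}2=\mathrm E\Big[R_s\Big(\langle v_s,\mu\rangle-\frac{\eta K}2\Big)\Big]\le L\,\mathrm E\Big(\langle v_s,\mu\rangle-\frac{\eta K}2\Big)_+ .$$
Summing over $s$ and using convexity in $\mu$ gives $m\eta K/2\le LD$, where
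$$D=\max_{y\in\{-1,1\}^K}\sum_s\Big(\langle v_s,y\rangle-\frac{\eta K}2\Big)_+ .$$

Choose all the signs $v_{sz}$ independently and uniformly. The inequalities $e^{x_+}\le1+e^x$ and $\cosh x\le e^{x^2/2}$ give
$$\mathrm E\,e^{\eta D/2}\le2^K\big(1+e^{-\eta^2K/8}\big)^m .$$
Some choice of signs therefore has $D\le(2/\eta)(K\log2+me^{-\eta^2K/8})$. For that choice,
$$\frac1L\le\frac{4\log2}{m\eta^2}+\frac{4e^{-\eta^2K/8}}{K\eta^2}.$$
Both $m\eta^2$ and $K\eta^2$ are at least 64, so
$$L\ge\min\{m\eta^2/6,\ e^{\eta^2K/8}\}\ge\min\{\eta\sqrt m,\ e^{\eta^2K/8}\}.$$
In this range, $\log(\eta\sqrt m)\gtrsim\varepsilon+\log(1+\varepsilon\sqrt m)$ and $\eta^2K\gtrsim\varepsilon\sqrt K+K\varepsilon^2$. Thus $\log L\gtrsim\Phi$. ∎

**Remark.** Cases 1 and 2 use only conditional means. Suppose that *S2* is weakened so that only the differences $\mathrm E[Y^z-Y^{z'}\mid X,U,S]$ are free of $S$. This is the exchangeability condition of [1] applied to $(X,U)$. Add one arm whose outcome is identically zero in every trial. The differences from that arm are then the conditional means, so (C.2) still holds, and with it both lower bounds on $L$.
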